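\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cG}{\mathcal G}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\frs}{f_{\rm RS}}

\begin{document}
\title{The quenched number of local optima of the $p$-spin Ising model\\ in a weak field or for large $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We count the local optima of a typical sample of the Ising $p$-spin glass in a magnetic field $h$. An explicit replica-symmetric formula for the exponential growth rate of their number is proved in two regimes. The first consists of every $p\ge2$ in a sufficiently weak field, with energy and magnetization near their typical values. The second consists of all fields, energies and magnetizations at which the annealed exponent is at least a prescribed $\eta>0$, for $p\ge p_0(\eta)$. In a weak field the quenched exponent lies below the annealed one by an amount asymptotic to an explicit multiple of $h^{2p}$. For large $p$ we also show that the discontinuity found in the annealed calculation is present in typical samples: the magnetization of almost all optima jumps from near $0$ to near $1$ at $h\approx p\sqrt{\ln2}$.
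\end{abstract}

\section{Introduction}

An adaptive walk on a fitness landscape stops at the first local optimum it meets, so the number of these optima is a basic measure of how the landscape constrains adaptation \cite{Kauffman}. A standard family of landscapes \cite{Amitrano} assigns to $s\in\{-1,1\}^N$ the fitness $-\mathcal H_p(s)$, where
\begin{equation}
\mathcal H_p(s)=-\sum_{i_1<\dots<i_p}J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p}-h\sum_is_i .
\end{equation}
The couplings are independent centred Gaussians of variance $p!/(2N^{p-1})$, and $h\ge0$. An optimum is a state whose energy is raised by every single spin flip. We write $\cN$ for the number of optima.

The annealed exponent $\lim N^{-1}\ln\E\cN$ was computed for $p=2$ in \cite{Tanaka,Bray,Dean} and for general $p$ at $h=0$ in \cite{Gross}. De Oliveira and Fontanari \cite{OF} obtained the first two moments for general $p$, $h$ and energy. They found that a field correlates the optima, so that the second moment is exponentially larger than the square of the first. They also found that for $p\ge7$ the energy of the optima dominating $\E\cN$ jumps as $h$ increases. Because of the first finding, the moments in a field need not describe a typical sample.

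The quenched exponent $\lim N^{-1}\ln\cN$ has been studied by the replica method for $p=2$ \cite{Bray,Roberts,Marginal}. Rigorous work on the number of optima includes \cite{ADLO,MW} and the second moment analyses of gapped optima at $p=2$, $h=0$ in \cite{DGZ,MSS}. To our knowledge the quenched exponent has not been evaluated rigorously in any case where it is positive and differs from the annealed one. The Parisi formula and its non-convex extensions \cite{Panchenko,CHI} concern weights whose logarithm is linear in the couplings, and the stability constraints are not of that form.

Our aim is to carry out such an evaluation. We treat every $p\ge2$ in a weak field, near the typical energy and magnetization, and large $p$ wherever the annealed exponent is bounded away from zero. The answer involves three overlaps, as in the replica calculations of \cite{Bray,Roberts}. The proof uses the cavity method in the spirit of Talagrand's work on the perceptron \cite{Talagrand}, the scheme of Aizenman, Sims and Starr \cite{ASS}, and Frieze's combination of a second moment bound with concentration \cite{Frieze}. Approximately gapped states play an intermediate role, as in \cite{DGZ,MSS,HS}. The main difficulties are to obtain estimates that are uniform in the smoothing of the constraints, and to return from approximate to exact optima when $p\ge3$.

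Section 2 states the results and Section 3 collects the moment estimates. Section 4 studies the self-consistency map. Section 5 solves a smoothed model, and Section 6 removes the smoothing. The consequences for the dependence on $h$ are derived in Section 7.

\section{The formalism}

Write $\mathcal H_p=-\sqrt{p/2}\,(H+b\sum_is_i)$, where $b=h\sqrt{2/p}$ and
\[
H(s)=c_N\sum_{|I|=p}J_Is_I,\qquad c_N^2=(p-1)!/N^{p-1},
\]
with standard Gaussian $J_I$. Put $g_i=\partial_iH$. A state is an optimum when all its stabilities $\Delta_i=s_i(g_i+b)$ are positive. For states with overlap $q=s\cdot s'/N$,
\begin{equation}\label{cov}
\E\, g_i(s)g_j(s')=q^{p-1}\delta_{ij}+(p-1)q^{p-2}s_i's_j/N,
\end{equation}
up to a matrix of operator norm $O(1/N)$.

We classify states by $m(s)=N^{-1}\sum_is_i$ and $a(s)=N^{-1}\sum_is_ig_i=pH(s)/N$. The energy density is
\begin{equation}\label{line}
\epsilon=-a/\sqrt{2p}-hm .
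\end{equation}
Let $\cN_\rho(m,a)$ count the optima with $(m(s),a(s))$ within distance $\rho$ of $(m,a)$.

Throughout, $G$ is a standard Gaussian with distribution function $\Phi$, and $\tau$ ranges over $\pm1$. Put $\pi_\tau=(1+\tau m)/2$ and $S(m)=-\sum_\tau\pi_\tau\ln\pi_\tau$. The annealed exponent is
\begin{equation}\label{ann}
f(m,a)=S(m)-\frac{a^2}{2p}+\inf_x\Big[\frac{x^2}2+\sum_\tau\pi_\tau\ln\Phi(x+a+\tau b)\Big].
\end{equation}
Define $\mu,\nu>0$ by $\nu=\Phi'(\mu)/\Phi(\mu)$ and $\mu=(p-1)\nu$, and set $f_0=\ln2+\ln\Phi(\mu)-\mu\nu/2$. Taking $x=-\nu$ and using the concavity of $\ln\Phi$ gives
\begin{equation}\label{peak}
f(m,a)\le f_0-[\ln2-S(m)]-\frac{(a-p\nu)^2}{2p}+\nu bm,
\end{equation}
with equality at $(h,m,a)=(0,0,p\nu)$.

The order parameter is a $2\times2$ matrix $Q$. With $\zeta(q)=q^{p-1}$, define
\[
Q=\begin{pmatrix}q&u\\u'&r\end{pmatrix},\quad
K(Q)=\begin{pmatrix}\zeta'(q)r+\zeta''(q)uu'&\zeta'(q)u'\\ \zeta'(q)u&\zeta(q)\end{pmatrix},\quad
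\Xi(Q)=\zeta(q)r+\zeta'(q)uu'.
\]
Let $Q$ be symmetric and positive semidefinite with $q<1$. Let $(Y,Z)$ be centred Gaussian with covariance $K=K(Q)$, put $\Lambda=a/p+q^{p-1}u$, and let $\omega={\bf 1}_{[0,\infty)}$. Set
\begin{equation}\label{w}
\begin{split}
w&=\sum_\tau e^{\tau Y-K_{11}/2+t(\tau-m)}\,\E_G\big[e^{\beta(T_\tau-a)}\omega(T_\tau+\tau b)\big],\\
T_\tau&=\tau Z+(p-1)\Lambda-K_{12}+\sqrt{1-K_{22}}\,G .
\end{split}
\end{equation}
Choose $(t,\beta)$ to minimize the convex function $\E\ln w$. With $\nabla=(\partial_Y,\partial_Z)$, define
\begin{equation}\label{RS}
\cT(Q)=\E\big[\nabla\ln w\,(\nabla\ln w)^{\sf T}\big],\qquad
\cP(Q)=\E\ln w-\frac{p-1}2\Lambda^2+\frac{p-1}2\,\Xi(Q).
\end{equation}
The substitution $x=\beta-a/p$ shows that $\cP(0)=f(m,a)$.

We consider two regimes.
\begin{itemize}
\item[(A)] $p\ge2$ is fixed and $(h,m,a)$ lies in a sufficiently small neighbourhood of $(0,0,p\nu)$.
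\item[(B)] $\eta>0$ is fixed, $p\ge p_0(\eta)$, and $(h,m,a)$ is any point with $f(m,a)\ge\eta$.
\end{itemize}

\begin{theorem}\label{main}
In regimes (A) and (B) the iterates $\cT^n(0)$ converge to a fixed point $Q_*$. Put $\frs(m,a)=\cP(Q_*)$. For every $x>0$ and all sufficiently small $\rho>0$,
\[
\lim_{N\to\infty}\mathbb P\Big(\big|N^{-1}\ln\cN_\rho(m,a)-\frs(m,a)\big|>x\Big)=0 .
\]
In regime (B), $|\frs-f|\le e^{-c(\eta)p}$ with $c(\eta)>0$.
\end{theorem}

\begin{theorem}\label{total}
(a) Let $p\ge p_0(\eta)$ and $h\ge0$, and suppose that the maximum of $f$ on the line (\ref{line}) is at least $\eta$. Then the number of optima of energy density $\epsilon$ has, in the sense of Theorem \ref{main}, the exponent $\max\frs$, taken over the points of the line where $f\ge\eta/2$. The same holds for $\cN$ with the line replaced by the plane.

(b) For every $p\ge2$ and all sufficiently small $h$, $N^{-1}\ln\cN$ converges in probability to the value of $\cP$ at a fixed point with $t=\beta=0$. As $h\to0$,
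\[
\lim_N\frac{\ln\E\cN}N-\lim_N\frac{\ln\cN}N\sim
\begin{cases}
\dfrac{\nu^6}2\Big(\dfrac1{1-2\nu^2}+\dfrac1{1+4\nu^4}\Big)h^4\approx0.024\,h^4,&p=2,\\[3mm]
\dfrac p2\,\mu^2\nu^{2p}b^{2p},&p\ge3.
\end{cases}
\]
\end{theorem}

\begin{theorem}\label{jump}
Let $0<\eta<1/2$, $p\ge p_0(\eta)$ and $h\ge0$. With probability tending to one:
\begin{itemize}
\item[(i)] if $h\le(\sqrt{\ln2}-\eta)p$, all but an exponentially small fraction of the optima have $|m|\le\eta$;
\item[(ii)] if $h\ge(\sqrt{\ln2}+\eta)p$, every optimum has $m\ge1-\eta$;
\item[(iii)] whatever the value of $h$, all but an exponentially small fraction of the optima have $|m|\le\eta$ or $m\ge1-\eta$.
\end{itemize}
\end{theorem}

Unless stated otherwise, constants $c,C$ depend only on $p$ in regime (A) and only on $\eta$ in regime (B). In regime (B) we fix $q_0\in(0,1)$ with $S(q_0)=\eta/2$. The constraints will be smoothed by
\[
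\omega_\theta(x)=\theta+(1-\theta)\Phi(x/\theta),\qquad\omega_0=\omega .
\]
For $0<\theta<1$ the function $\ln\omega_\theta$ is bounded, and so is each of its derivatives.

\section{Average number of optima and of pairs of optima}

By exchangeability, $\Delta_i$ has the joint law of $a(s)+s_ib+(1+O(1/N))(G_i-\bar G)$. Here the $G_i$ are independent standard Gaussians with average $\bar G$, and $a(s)$ is an independent centred Gaussian of variance $(p+o(1))/N$.

The event $0\le\bar G\le N^{-1/2}$ has probability bounded below and is independent of $(G_i-\bar G)_i$. Inserting it and using the monotonicity of $\omega_\theta$, we get for every $x$, every $\gamma$ and $\theta\ge0$
\begin{equation}\label{first}
\E\Big[\prod_i\omega_\theta(\Delta_i-\gamma)\,\Big|\,a(s)=a\Big]\le e^{o(N)}\prod_i\E\big[e^{xG}\omega_\theta(G+a+s_ib-\gamma)\big],
\end{equation}
locally uniformly in $a$. Hence $f$ bounds the exponent of $\E\cN_\rho$ as $\rho\to0$. It equals that exponent when the infimum in (\ref{ann}) is attained, say at $x_0$. To see this, insert the event $-N^{-1/2}\le\bar G\le0$ instead, tilt each $G_i$ by $e^{x_0G_i}\omega(G_i+a+s_ib)$, and apply the central limit theorem.

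\begin{lemma}\label{regular}
In both regimes the infimum in (\ref{ann}) is attained, and
$|m|\le1-c$, $|a|/p\le C$, $a\pm b\ge-C$, $|x_0|\le C$.
\end{lemma}

\begin{proof}
The bracket in (\ref{ann}) is strictly convex in $x$, so in regime (A) this follows by continuity. In regime (B) the choice $x=0$ gives the first three bounds.

Let $P_\tau$ be the law $N(x,1)$ conditioned to exceed $-a-\tau b$. The bracket equals $x$ times its derivative, minus $\sum_\tau\pi_\tau{\rm KL}(P_\tau\,\|\,N(0,1))$. As $x\to-\infty$ these relative entropies diverge uniformly in $a$ and $b$, since $P_\tau$ either escapes to infinity or concentrates on a vanishing interval. The bracket is at least $-\ln2$, so its derivative is negative at some $x=-C$. The derivative is positive at $x=0$.
\end{proof}

In particular, the minimizer $(t_0,\beta_0)$ in (\ref{w}) at $Q=0$ is bounded.

\begin{lemma}\label{pairs}
Fix $p\ge2$ and $x>0$. If $\theta>0$, $|\gamma|$ and $h$ are small enough, then for large $N$ and all $q$,
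\[
\sum_{s\cdot s'=Nq}\E\prod_i\omega_\theta(\Delta_i(s)-\gamma)\,\omega_\theta(\Delta_i(s')-\gamma)\le\exp N\big(2f_0-q^2/100+x\big).
\]
\end{lemma}

\begin{proof}
Put $\tau_i=s_is_i'$ and $k=q^{p-1}$. For even $p$ replace $(q,\tau)$ by $(-q,-\tau)$ if necessary, so that $k\ge0$. We compare $(s_ig_i(s),s_i'g_i(s'))_i$ with
\[
(G_i+V_1+\tau_iV,\ G_i'+V_2\pm\tau_iV)_i .
\]
The pairs $(G_i,G_i')$ are independent with correlation $\tau_ik$, and the sign is that of $q^{p-2}$. The variables $V_1,V_2,V$ are independent Gaussians, the first two of variance $(p-1)/N$ and the third of variance $(p-1)|q|^{p-2}/(2N)$.

By (\ref{cov}), after adding $O(1/N)$ times the identity, this covariance exceeds the true one by a positive semidefinite matrix of bounded trace. Since $\ln\omega_\theta$ is Lipschitz, Jensen's inequality shows that the replacement costs $e^{O(\sqrt N)}$.

Let $\Phi_k$ be the bivariate normal distribution function with correlation $k$. Apply Laplace's method and let $\theta,\gamma,h\to0$. By compactness, it suffices to bound
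\begin{equation}\label{lap}
\max_{v_1,v_2,v}\Big[\sum_\tau\frac{1+\tau q}2\ln\Phi_{\tau k}(v_1+\tau v,v_2\pm\tau v)-\frac{v_1^2+v_2^2}{2(p-1)}-\frac{v^2}{(p-1)|q|^{p-2}}\Big].
\end{equation}
Put $A=-\ln\Phi(\mu)$ and $B=\mu\nu$, so that $f_0=\ln2-A-B/2$. Suppose that
\[
\ln\Phi_{\tau k}(y,y')\le-2A+\ell_\tau+\nu D_\tau(y+y'-2\mu)\quad\text{for all }y,y',
\]
and put $n_\tau=(1+\tau q)D_\tau$. Maximizing the resulting quadratic bounds (\ref{lap}) by $-2A-B+\Gamma$, where
\[
\Gamma=\sum_\tau\frac{1+\tau q}2\ell_\tau+\frac B4\Big[(n_++n_--2)^2+(q^{p-2})_+(n_+-n_-)^2\Big].
\]
The number of pairs is at most $\exp N(2\ln2-q^2/2-q^4/12-q^6/30)$. It remains to prove
\begin{equation}\label{goal}
\Gamma\le0.49q^2+q^4/12+q^6/30 .
\end{equation}

\emph{The case $p\ge3$.} Hypercontractivity \cite{Nelson} gives $\Phi_k(y,y')\le[\Phi(y)\Phi(y')]^{1/(1+k)}$, and Slepian's inequality gives $\Phi_{-k}(y,y')\le\Phi(y)\Phi(y')$. Bound $\ln\Phi$ by its tangent at $\mu$. With $j=(1+q)k/(1+k)\le1.21q^2$ we obtain
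\[
\Gamma=jA+B\big[j^2/4+(q^{p-2})_+(q-j/2)^2\big].
\]
For $q>0$ the ratio $z=j/q$ lies in $[q^{p-2},1]$, so the bracket is at most $q^2[z^2/4+z(1-z/2)^2]\le q^2/2$. For $q\le0$ it is at most $q^2/4$. Finally,
\[
A+\frac B2=\min_y\Big[-\ln\Phi(y)+\frac{y^2}{2(p-1)}\Big]<0.4,
\]
as $y=3/4$ shows. Thus $\Gamma\le0.484q^2$.

\emph{The case $p=2$.} Here $k=q\ge0$ and $0.505<\mu=\nu<0.507$. Hence $0.255<B<0.2571$ and $0.6932<\Phi(\mu)<0.694$. Mehler's expansion reads
\[
M(z):=\Phi_z(\mu,\mu)/\Phi(\mu)^2=1+\sum_{n\ge1}\alpha_nz^n,
\]
with $\alpha_n\ge0$, $\alpha_1=B$, $\alpha_2=B^2/2$ and $\sum\alpha_n=1/\Phi(\mu)-1<0.443$. Since $\ln\Phi_z$ is concave, its tangent plane at $(\mu,\mu)$ gives
\[
\ell_\tau=\ln M(\tau q),\qquad D_\tau=\frac{\Phi(\mu z_\tau)}{\Phi(\mu)M(\tau q)},\qquad z_\tau=\sqrt{\frac{1-\tau q}{1+\tau q}} .
\]
From $\ln M\le M-1$, the first term of $\Gamma$ is at most $0.291q^2+0.152q^4$.

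The concavity of $\Phi$ on $[0,\infty)$ and $z_\tau\le1/(1+\tau q)$ give $(1+\tau q)\Phi(\mu z_\tau)/\Phi(\mu)\le1+\tau q(1-B)$. Concavity and $z_+\ge1-q$ give $\Phi(\mu z_+)/\Phi(\mu)\ge1-0.28q$. Also $z_-\ge1$, $1+Bq\le M(q)\le1+q$ and $1-0.443q\le M(-q)\le1$. Therefore $|n_+-1|\le0.49q$ and $1-q\le n_-\le1$. The second term of $\Gamma$ equals $\frac B2\sum_\tau(n_\tau-1)^2\le0.16q^2$. So $\Gamma\le0.451q^2+0.152q^4$, which implies (\ref{goal}) on $[0,1]$.
\end{proof}

We record the consequence
\begin{equation}\label{second}
\limsup_{\rho\to0}\limsup_{N\to\infty}N^{-1}\ln\E\,\cN_\rho(m,a)^2\le2f(m,a)+\kappa' .
\end{equation}
In regime (A), $\kappa'$ tends to zero as the neighbourhood shrinks. This follows from Lemma \ref{pairs} with $\gamma<0$ and $\theta\ll|\gamma|$.

In regime (B) we may take $\kappa'=2pq_0^{p-2}$. Indeed, pairs with $|q|>q_0$ have exponent at most $f+S(q_0)\le2f$. For the other pairs, (\ref{cov}) bounds the maximal correlation between $g(s)$ and $g(s')$ by $k=pq_0^{p-2}+o(1)$. Hypercontractivity then bounds their joint probability by the product of the two probabilities raised to the power $1/(1+k)$.

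\section{The self-consistency map}

Fix a point $(h,m_0,a_0)$ in either regime. We generalize (\ref{w}) by replacing $\omega$ with $\omega_\theta(\cdot-\gamma)$, and by treating $K$ and $d=(p-1)(\Lambda-a/p)$ as free parameters. Call the result $W(Y,Z;K)$. With $D_\tau=\tau Z-a/p+d-K_{12}$, the inner expectation is
\begin{equation}\label{explicit}
e^{\beta D_\tau+\beta^2(1-K_{22})/2}\Big[\theta+(1-\theta)\,\Phi\Big(\frac{D_\tau+\beta(1-K_{22})+a+\tau b-\gamma}{\sqrt{1-K_{22}+\theta^2}}\Big)\Big].
\end{equation}
This is smooth down to $\theta=0$, which is the source of all the uniform estimates below. Let $\cT_\gamma$ and $\cP_\gamma$ denote (\ref{RS}) at $(m_0,a_0)$ with $\theta=0$ and gap $\gamma$.

Let $\cG$ be a probability measure with average $\langle\cdot\rangle$. Let $X(v)=(Y(v),Z(v))$ be a centred Gaussian process with covariance kernel $K(v,v')$, and put $w(v)=W(X(v);K(v,v))$. Define
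\[
F=\E_X\ln\langle w\rangle,\qquad
O(v,v')=\frac{\E_X\big[\nabla w(v)\nabla w(v')^{\sf T}/\langle w\rangle^2\big]}{\E_X\big[w(v)w(v')/\langle w\rangle^2\big]} .
\]
For a constant kernel these reduce to $\E\ln w$ and $\E[\nabla\ln w\,(\nabla\ln w)^{\sf T}]$.

\begin{lemma}\label{lip}
Suppose that $|(t,\beta)-(t_0,\beta_0)|\le1$, and that $\sup|K|$, $|d|$, $|m-m_0|$, $|a-a_0|$, $\theta$ and $|\gamma|$ are at most $c$. Then $O$, $F$ and the first two derivatives of $F$ in $(t,\beta)$ are $C$-Lipschitz in all these parameters, uniformly in $\cG$. Kernels are compared in the supremum norm. Moreover, the Hessian of $F$ in $(t,\beta)$ is at least $c$ times the identity.
\end{lemma}

\begin{proof}
By Lemma \ref{regular} and (\ref{explicit}), $W$, $1/W$ and the derivatives of $W$ of bounded order are at most $\exp C(1+|X|^2)$. Interpolate linearly between two sets of parameters, kernels included. By Gaussian integration by parts, the derivative of each expectation is a finite sum of terms. Each term is the increment of a parameter, or of a kernel entry, multiplied by derivatives of $w$ and a power of $1/\langle w\rangle$, and averaged over $X$ and copies of $\cG$. Since $1/\langle w\rangle\le\langle1/w\rangle$, H\"older's inequality bounds these terms when $c$ is small. The denominator of $O$ is bounded below by Jensen's inequality.

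At $K=0$ and $d=\theta=\gamma=0$, the Hessian is the covariance of $(\tau,T_\tau-a)$ under a law whose density is bounded below on $\{\pm1\}\times[C,C+1]$. The last claim follows by the Lipschitz bound.
\end{proof}

Call a random measure $\cG$ on a bounded set of pairs $v=(v_1,v_2)$ of Hilbert space vectors an \emph{ensemble}. Put $Q(v,v')=(v_i\cdot v_j')_{ij}$, and let $\cS$ be the support of its law under $\E\cG^{\otimes2}$. Almost surely $Q(v,v')\in\cS$ for all $v,v'$ in the support of $\cG$, including $v=v'$. With an ensemble we use the kernel $K(Q(v,v'))$ and a value $d$ in the convex hull of $\{(p-1)q^{p-1}u:Q\in\cS\}$.

In regime (A), let $\|Q\|$ be the Frobenius norm of $\Theta Q\Theta$, where $\Theta={\rm diag}(1,1/\nu)$, and let $\cB$ be a ball of small radius $r_0$ about $0$. In regime (B), use the Frobenius norm and let
\[
\cB=\{Q:|q|\le q_0,\ |u|,|u'|,|r|\le R\}.
\]
Here $R$ is any sufficiently large constant, chosen before $p_0$.

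\begin{lemma}\label{contract}
Let $\cS\subset\cB$, and let $e=\theta+|m-m_0|+|a-a_0|+|\gamma-\gamma'|$ and $|\gamma'|$ be at most a small constant. Then $\E F$ has a unique minimizer $(t,\beta)$, within distance $1$ of $(t_0,\beta_0)$. At this minimizer, for every symmetric positive semidefinite $Q\in\cB$,
\begin{equation}\label{contr}
\|O(v,v')-\cT_{\gamma'}(Q)\|\le\tfrac23\sup_{Q'\in\cS}\|Q'-Q\|+Ce .
\end{equation}
\end{lemma}

\begin{proof}
On $\cB$ both $K$ and $d$ are small. The function $\E F$ is convex in $(t,\beta)$, so the first claim follows from Lemma \ref{lip}.

Let $\ell$ be the Lipschitz constant of $Q\mapsto(K(Q),(p-1)q^{p-1}u)$ on $\cB$, and let $E$ be the supremum in (\ref{contr}). By strong convexity the two minimizers differ by at most $C(\ell E+e)$. Lemma \ref{lip} gives the same bound for the left side of (\ref{contr}). In regime (B), $\ell$ is exponentially small in $p$. In regime (A) with $p\ge3$, $\ell=O(r_0)$. This settles these cases.

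Let $p=2$. At $(h,m,a)=(0,0,2\nu)$, with all other parameters zero,
\[
W=e^Y\Phi(\nu+Z)+e^{-Y}\Phi(\nu-Z),\qquad\nabla W(0)=0,\qquad
\chi:=\frac{\nabla^2W(0)}{W(0)}=\begin{pmatrix}1&\nu\\\nu&-\nu^2\end{pmatrix}.
\]
In the derivative of $O$ at this point, a term survives only if both factors $\nabla w$ are differentiated. The derivative is therefore $\chi\,\delta K(v,v')\,\chi$. The bounds in Lemma \ref{lip} show that it is continuous there, uniformly in $\cG$.

Now $K(Q)=\Pi Q\Pi$, where $\Pi$ swaps the two coordinates, and
\begin{equation}\label{rot}
\Theta\chi\Pi\Theta^{-1}=\nu\begin{pmatrix}1&1\\-1&1\end{pmatrix}.
\end{equation}
Hence $\|\chi\,\delta K\,\chi\|=2\nu^2\|\delta Q\|$, and $2\nu^2<0.52$. This proves (\ref{contr}) when $r_0$ and the neighbourhood are small.
\end{proof}

Applied to ensembles with a single atom, the lemma shows that $\cT_\gamma$ is a contraction on the symmetric positive semidefinite part of $\cB$. It also maps this set into itself. In regime (A) this is because $\cT_\gamma(0)$ is small. In regime (B) its entries are bounded, and its first entry is within $Ce^{-cp}$ of $m_0^2\le q_0-c$.

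Thus $\cT_\gamma^n(0)$ converges to a fixed point $Q_\gamma$. Put $f_\gamma^*=\cP_\gamma(Q_\gamma)$, so that $f_0^*=\frs(m_0,a_0)$. Both $Q_\gamma$ and $f^*_\gamma$ are locally Lipschitz in $(\gamma,m_0,a_0)$. By Lemma \ref{lip}, $|\frs-f|\le e^{-cp}$ in regime (B), while $\frs-f\to0$ in regime (A) as the neighbourhood shrinks.

\section{Typical number of smoothed optima}

For $\theta,\delta>0$ put $\phi=\ln\omega_\theta$ and
\begin{gather*}
P(m,a)=-L\sqrt{\delta^2+(m-m_0)^2+(a-a_0)^2},\\
U(s)=\sum_i\phi(\Delta_i-\gamma)+NP(m(s),a(s)),\qquad\mathcal Z_N=\sum_se^{U(s)} .
\end{gather*}
Note that $U\le0$. Define
\[
\lambda_i(s)=\partial U/\partial g_i=s_i[\phi'(\Delta_i-\gamma)+\partial_aP].
\]
These are bounded, so by (\ref{cov}) and Gaussian concentration,
\begin{equation}\label{conc}
\mathbb P\big(|\ln\mathcal Z_N-\E\ln\mathcal Z_N|\ge Nx\big)\le2\exp\big(-Nx^2/(pC_{\theta,L})\big).
\end{equation}
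The overlap matrix of two states is
\[
Q(s,s')=\frac1N\begin{pmatrix}s\cdot s'&s\cdot\lambda(s')\\\lambda(s)\cdot s'&\lambda(s)\cdot\lambda(s')\end{pmatrix}.
\]

\begin{proposition}\label{soft}
Fix $L$ sufficiently large. After shrinking the neighbourhood in (A), or increasing $p_0$ in (B), there are $\theta_0,\gamma_0,\delta_0>0$ such that
\[
\limsup_{N\to\infty}\big|N^{-1}\E\ln\mathcal Z_N-f^*_\gamma\big|\le C(\theta+\delta)
\]
for $0<\theta\le\theta_0$, $|\gamma|\le\gamma_0$ and $0<\delta\le\delta_0$.
\end{proposition}

\begin{proof}
Write $f=f(m_0,a_0)$. Constants may now depend on $L$, but not on $\theta$ or $\delta$.

\medskip\noindent\emph{Step 1: localization.}
In regime (A), let $q_0$ be a small constant, determined in Step 4 independently of $\theta,\gamma,\delta$, and put $\kappa=q_0^2/500$. In regime (B) put $\kappa=\eta/16$. For small $\theta_0,\gamma_0$ and large $N$,
\begin{equation}\label{far}
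\E\sum_{|s\cdot s'|>Nq_0}e^{U(s)+U(s')}\le e^{N(2f-4\kappa)} .
\end{equation}
In regime (A) this is Lemma \ref{pairs}. In regime (B), use (\ref{first}) with $x=x_0$. The resulting exponent is Lipschitz near $(m_0,a_0)$, so for large $L$ it gives $\E\mathcal Z_N\le\exp N(f+C\theta+C|\gamma|+o(1))$. There are at most $2e^{NS(q_0)}$ choices of $s'$, and (\ref{far}) follows.

Until Step 6 we assume that
\begin{equation}\label{hyp}
\liminf_N N^{-1}\E\ln\mathcal Z_N\ge f-\kappa .
\end{equation}
By (\ref{conc}) and (\ref{far}), two Gibbs samples then have $|q|\le q_0$ with probability tending to one. Also, $(m(s),a(s))$ lies within $1/L$ of $(m_0,a_0)$.

\medskip\noindent\emph{Step 2: self-averaging.}
Add $\xi_1m+\xi_2a$ to $P$ and $\xi_3$ to $\gamma$, with $\xi$ uniform in $[-x,x]^3$. We let $x\to0$ after $N\to\infty$, at fixed $\theta$ and $\delta$. This preserves Step 1 and the limit points of the free energy, and we suppress the errors that vanish with $x$.

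The function $\ln\mathcal Z_N$ is convex in $\xi$ up to a quadratic term of order $N$, and it is concentrated. The standard convexity argument \cite[Ch.~3]{Panchenko} shows that, on average over $\xi$, the fluctuations of $N^{-1}\nabla_\xi U$ under the disorder and the Gibbs measure tend to zero.

Put $I_N=\E\ln\mathcal Z_{N+1}-\E\ln\mathcal Z_N$. These increments are bounded, as Step 3 shows. By Ces\`aro summation it suffices to prove
\begin{equation}\label{incr}
\limsup|I_N-f^*_\gamma|\le C(\theta+\delta)
\end{equation}
along any sequence $(N,\xi)$ on which $m(s)$, $a(s)$ and $s\cdot\lambda(s)/N$ converge in probability to constants $m$, $a$ and $\Lambda$. Let $(t,\beta)=\nabla P(m,a)$.

\medskip\noindent\emph{Step 3: the cavity equations.}
Let $H'$ be $H$ with $c_N$ replaced by $c_{N+1}$. In law,
\[
H_{N+1}(s,\tau)=H'(s)+\tau z(s),\qquad H_N=H'+\hat H,
\]
with $z$ and $\hat H$ independent of $H'$. Compute $U'$, $\lambda$ and $Q$ from $H'$, and put $y=\lambda\cdot\nabla z$ and $\hat y=\lambda\cdot\nabla\hat H$. Given $H'$, the processes $(y,z)$ and $\hat y$ are Gaussian. Up to $O(1/N)$, their covariances are $K(Q(s,s'))$ and $(p-1)\Xi(Q(s,s'))$.

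The vectors $\nabla z$ and $\nabla\hat H$ have coordinate variances $(p-1+o(1))/N$ and covariance matrices of norm $O(1/N)$. With $\psi=\frac{p-1}{2N}\sum_i\phi''(\Delta_i-\gamma)$, Taylor's formula therefore gives
\begin{align*}
U_{N+1}(s,\tau)-U'(s)&=\tau y+\phi(\tau z+\tau b-\gamma)+P+(\tau-m(s))\partial_mP+(\tau z-a(s))\partial_aP+\psi+o(1),\\
U_N(s)-U'(s)&=\hat y+\psi+o(1).
\end{align*}
For each $s$ the remainders tend to zero in probability, and each of their exponential moments is bounded for large $N$. Both statements are uniform in $s$, on the event that $\max_s|a(s)|$ is bounded. The complement of that event has exponentially small probability. So the remainders may be dropped from Gibbs averages and logarithms.

Both Gibbs measures are thus contiguous tilts of the Gibbs measure of $U'$, and Steps 1 and 2 apply to the latter. Tilt it by the bounded factor $\exp(\psi+(p-1)|\lambda|^2/2N)$, and pass to a subsequence along which its array of overlap matrices converges in law.

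We use the Dovbysh--Sudakov theorem \cite[Thm~1.7]{Panchenko}, whose proof applies equally to Gram arrays of pairs of vectors. It says that the limiting array is the Gram array of independent samples from an ensemble $\cG$, plus a positive semidefinite term on the diagonal. The averages below are continuous functions of the law of the array \cite[Sec.~1.3]{Panchenko}.

The diagonal term gives each replica an independent Gaussian residual, which we integrate out. The residual of $z$ has variance $1-K_{22}(v,v)$, and its covariance with the residual of $y$ is $(p-1)\Lambda-K_{12}(v,v)$. This produces exactly the weight $w(v)$ of Section 4. The terms $(p-1)|\lambda|^2/N$ in the total variances of $y$ and $\hat y$ cancel against the tilt, and the remaining terms differ by $-(p-1)\Lambda^2$. Therefore
\begin{equation}\label{value}
I_N\to\E F-\frac{p-1}2\Lambda^2+P(m,a)-\E\ln\Big\langle e^{\hat Y(v)-\frac{p-1}2\Xi(Q(v,v))}\Big\rangle,
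\end{equation}
where $\hat Y$ has covariance $(p-1)\Xi(Q(v,v'))$.

Next use the symmetry between the $N+1$ sites. The averages of $\tau$ and $\tau z$ tend to $m$ and $a$. This says that
\begin{equation}\label{mom}
\nabla_{t,\beta}\E F=0 .
\end{equation}
Also, when tested against a continuous function of $Q(s,s')$, the matrix $Q(s,s')$ may be replaced by the contribution of the last site. Inserting that site's pair $(\tau,\lambda_{N+1})$ turns $w$ into $\nabla w$. Hence $Q(v,v')$ is a conditional expectation of $O(v,v')$, under a law equivalent to $\E\cG^{\otimes2}$. In particular,
\begin{equation}\label{hull}
\cS\ \text{lies in the closed convex hull of the values of }O(v,v').
\end{equation}
Finally, Gaussian integration by parts in the $N$-spin system gives
\[
\E\langle H\rangle/N=\E\langle s\cdot\lambda\rangle/N-\E\langle q^{p-1}u\rangle+o(1).
\]
So $d=(p-1)(\Lambda-a/p)$ is an average of $(p-1)q^{p-1}u$ over $\cS$.

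\medskip\noindent\emph{Step 4: $\cS\subset\cB$, uniformly in $\theta$.}
We know that $|q|\le q_0$ on $\cS$. Let $\bar r=\sup_\cS|r|$, which is finite. By the Cauchy--Schwarz inequality, $|u|,|u'|\le\sqrt{q_0\bar r}$. Thus
\[
|K_{11}|\le k_1:=p^2q_0^{p-2}\bar r,\qquad|K_{12}|,|d|\le k_2:=pq_0^{p-3/2}\sqrt{\bar r},\qquad|K_{22}|\le k_3:=q_0^{p-1}.
\]
Since $|t|,|\beta|\le L+1$, formula (\ref{explicit}) yields
\[
|\ln w|\le C(1+|Y|+Z^2+k_1+k_2^2),\qquad|\partial_Z\ln w|\le C(1+|Z|+k_2).
\]
Let $D=w(v)w(v')/\langle w\rangle^2$. As $k_3$ is small, H\"older's and Jensen's inequalities give
\begin{equation}\label{renyi}
\E_XD^2/(\E_XD)^2\le\exp C(1+k_1+k_2^2).
\end{equation}
The logarithm of this ratio bounds the relative entropy of the law of $X$ tilted by $D$. By the entropy inequality, $Z(v)$ and $Z(v')$ have second moments at most $Ck_3(1+k_1+k_2^2)$ under that law. Now (\ref{hull}) gives
\[
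\bar r\le C(1+k_2^2+k_1k_3)\le C(1+p^2q_0^{2p-3}\bar r).
\]
The coefficient of $\bar r$ is small in both regimes, so $\bar r\le2C$. In regime (B) this is the claim.

In regime (A), (\ref{explicit}) also gives
\[
|\partial_Z\ln w-\alpha\,\partial_Y\ln w|\le C(|Z|+b+k_2+k_3)(1+|Z|)^2 .
\]
Here $\alpha$ is the logarithmic derivative of (\ref{explicit}) in $D_\tau$ at $Z=b=d=0$ and $K=0$, a bounded deterministic number. The right side of (\ref{renyi}) is now bounded, so (\ref{hull}) gives $|v_2-\alpha v_1|^2\le C(q_0+b^2)$ on the support of $\cG$. Since $|v_1|^2\le q_0$, we get $\cS\subset\cB$ for small $q_0$ and $h$.

\medskip\noindent\emph{Step 5: identification.}
By (\ref{mom}) and Lemma \ref{contract}, $|(t,\beta)|\le|(t_0,\beta_0)|+1<L/2$. The form of $P$ then forces $|(m,a)-(m_0,a_0)|\le\delta$. Combining (\ref{hull}) with (\ref{contr}) at $Q=Q_\gamma$ gives
\[
\sup_{Q\in\cS}\|Q-Q_\gamma\|\le C(\theta+\delta).
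\]
The same bound holds for the distance of $(t,\beta,d)$ from its value at the fixed point. By Lemma \ref{lip}, and Gaussian interpolation in the last term, the right side of (\ref{value}) is within $C(\theta+\delta)$ of $f^*_\gamma$. This proves (\ref{incr}).

\medskip\noindent\emph{Step 6: removal of (\ref{hyp}).}
Choose $\theta_0,\gamma_0,\delta_0$ and the neighbourhood, or $p_0$, so that $f^*_\gamma-C(\theta+\delta)\ge f-\kappa/2$ and $L\delta_0\le\kappa/4$. The left side of (\ref{hyp}) is continuous in $(\theta,\gamma)\in(0,\theta_0]\times[-\gamma_0,\gamma_0]$. We have shown that it avoids $[f-\kappa,f-\kappa/2)$. By connectedness, it suffices to verify (\ref{hyp}) at one point.

Take $\gamma=-\gamma_0$ and a fixed $\theta$ with $\phi(\gamma_0)\ge-\kappa/4$. Then $\mathcal Z_N\ge\cN_\rho(m_0,a_0)\,e^{-N(\kappa/2+L\rho)}$. The Paley--Zygmund inequality, (\ref{second}) and (\ref{conc}) give
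\[
\liminf_N N^{-1}\E\ln\mathcal Z_N\ge f-\kappa/2-\sqrt{pC_{\theta,L}\kappa'} .
\]
In both regimes $p\kappa'$ can now be made arbitrarily small.
\end{proof}

\section{Typical number of optima}

\begin{proof}[Proof of Theorem \ref{main}]
We use Proposition \ref{soft} with both $L$ and $2L$, together with (\ref{conc}). All statements hold with probability tending to one.

For $\gamma<0$ we have $\cN_\rho(m_0,a_0)\le\omega_\theta(|\gamma|)^{-N}e^{LN(\delta+\rho)}\mathcal Z_N$. Letting $\theta\to0$ and then $\gamma,\delta,\rho\to0$ proves the upper bound.

For the lower bound choose small positive numbers in the order $\gamma,\delta,\theta_1,\sigma,\varepsilon,\theta_2$, each sufficiently small given $p$ and the preceding ones. Let $\mathcal A$ be the set of states that have at most $\varepsilon N$ stabilities below $\gamma$ and satisfy $|(m(s),a(s))-(m_0,a_0)|\le C'\delta$.

Consider the smoothed model with parameters $(\theta_2,\gamma+\delta,\delta,2L)$. States violating the first condition contribute at most $2^N\omega_{\theta_2}(-\delta)^{\varepsilon N}\le1$. States violating the second contribute at most $e^{-LC'\delta N}$ times the partition function with $L$ in place of $2L$, which is negligible for large $C'$. Since $U\le0$,
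\begin{equation}\label{many}
|\mathcal A|\ge\exp N(f^*_\gamma-C\delta).
\end{equation}

We show that most states of $\mathcal A$ are close to exact optima. Flipping a set $V$ of $\lfloor\sigma N\rfloor$ spins changes $H+b\sum_is_i$ by
\begin{equation}\label{flip}
-2\sum_{i\in V}\Delta_i(s)+R_V(s).
\end{equation}
The centred Gaussian $R_V(s)$ involves only the $J_I$ with $|I\cap V|\ge2$, and has variance at most $C_p\sigma^2N$. Call $s$ \emph{bad} if $R_V(s)\ge\gamma|V|$ for some such $V$. For fixed $s$ and $V$ this inequality has probability at most $e^{-c_p\gamma^2N}$. That is too weak for a union bound over $s$, so we compare with the smoothed model.

Let $U$ have parameters $(\theta_1,\gamma-\delta,\delta,L)$. Every $s\in\mathcal A$ has $U(s)\ge-C\delta N$. Let $U^V$ be the same function computed after deleting the couplings with $|I\cap V|\ge2$. The gradient of the deleted part has covariance matrix of norm at most $C_p\sigma$. A union bound over $s$, $V$ and a net of the unit sphere bounds its length by $C_p\sqrt{\sigma N}$. Hence $|U-U^V|\le\delta N$ for all $s$ and $V$.

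Now $U^V$ is independent of $R_V$, and there are at most $e^{\delta N}$ sets $V$. By Markov's inequality conditional on $U^V$, simultaneously for all $V$,
\[
\sum_se^{U^V(s)}{\bf 1}\{R_V(s)\ge\gamma|V|\}\le e^{(2\delta-c_p\gamma^2)N}\sum_se^{U^V(s)} .
\]
So the number of bad states in $\mathcal A$ is at most $\exp N(f^*_\gamma+C\delta-c_p\gamma^2)$. By (\ref{many}), they form a vanishing fraction of $\mathcal A$.

The same net argument gives $\max_s|\Delta(s)|\le C_p\sqrt N$. Thus every $s\in\mathcal A$ and every $V$ satisfy
\[
\sum_{i\in V}\Delta_i\ge\gamma(|V|-\varepsilon N)-C_p\sqrt\varepsilon\,N\ge\tfrac34\gamma|V| .
\]
If $s$ is not bad, (\ref{flip}) shows that every state at Hamming distance $\lfloor\sigma N\rfloor$ from $s$ has lower fitness. An adaptive walk from $s$ therefore ends at an optimum inside this sphere.

Each optimum is reached in this way from at most $e^{\delta N}$ states. For $|V|\le\sigma N$, flipping $V$ changes $H$ by a Gaussian of variance at most $C_p\sigma N$, so by a union bound $(m,a)$ moves by at most $C_p\sqrt\sigma\le\delta$. It follows that $\cN_\rho(m_0,a_0)\ge\exp N(f^*_\gamma-C\delta)$ whenever $\rho\ge(C'+1)\delta$. Let $\gamma\to0$.
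\end{proof}

\section{Effects of the magnetic field}

\begin{proof}[Proof of Theorem \ref{total}]
With high probability $(m(s),a(s))$ lies in a fixed compact set. Cover it by finitely many small balls. Use Theorem \ref{main} where it applies, and Markov's inequality with (\ref{first}) elsewhere. The latter balls are negligible, in (a) because $|\frs-f|\le e^{-cp}$ and in (b) by (\ref{peak}). This proves (a). In (b) it shows that the limit is $\max\frs$, attained at a point that tends to $(0,p\nu)$ as $h\to0$.

Regard $Q,\Lambda,t,\beta$ as independent variables in (\ref{RS}). At a fixed point, Gaussian integration by parts gives
\[
\delta\E\ln w=-\tfrac12{\rm tr}(Q\,\delta K)=-\tfrac{p-1}2\,\delta\Xi,
\]
so $\cP$ is stationary in $Q$. Let $(p-1)\bar\Lambda=\partial_\Lambda\E\ln w$. Another integration by parts turns $\partial_\beta\E\ln w=0$ into $a=(p-1)\Lambda+\bar\Lambda-pq^{p-1}u$. Hence $\bar\Lambda=\Lambda$, and $\cP$ is stationary in $\Lambda$ too. Consequently $\nabla\frs=-(t,\beta)$, and $t=\beta=0$ at the maximum.

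Let $\Psi(K)$ be the stationary value in $\Lambda$, near $\nu$, of $\E\ln w-(p-1)\Lambda^2/2$ at $t=\beta=0$. The stationary point is nondegenerate because $\ln\Phi$ is concave, and $\Psi(0)$ is the exponent of $\E\cN$. Taylor expansion gives
\[
-2\nabla\Psi(K)=nn^{\sf T}+\chi K\chi+o(|K|),\qquad
\chi=\begin{pmatrix}1&\nu\\\nu&-\mu\nu\end{pmatrix},\qquad
n=b\begin{pmatrix}\nu\\-\mu\nu\end{pmatrix}+o(b),
\]
as $b,K\to0$. The fixed point equation is $Q=-2\nabla\Psi(K(Q))$. It gives $Q=O(b^2)$ and
\[
\cP-\Psi(0)=-\tfrac14{\rm tr}\big[(nn^{\sf T}+Q)K\big]+\tfrac{p-1}2\Xi+o(|K|^2),\qquad{\rm tr}(QK)=p\,\Xi .
\]

For $p\ge3$ we have $Q=nn^{\sf T}+o(b^2)$. So the difference is asymptotic to $-\frac12\Xi(nn^{\sf T})\sim-\frac p2\mu^2\nu^{2p}b^{2p}$.

For $p=2$ the difference is $-\frac14n^{\sf T}Kn+o(b^4)$, and $b=h$. Solve the linearized equation by iteration. The matrix in (\ref{rot}) is $\sqrt2\,\nu$ times a rotation through $\pi/4$, so
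\[
n^{\sf T}Kn\sim\sum_{j\ge0}\big(n^{\sf T}\Pi(\chi\Pi)^jn\big)^2\sim4\nu^6h^4\sum_{j\ge0}(2\nu^2)^j\cos^2(j\pi/4).
\]
Summing the series completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{jump}]
Put $y=a/\sqrt{2p}$. Taking $x=0$ in (\ref{ann}) gives
\[
f(m,a)\le S(m)-y^2+\frac{1-m}2\ln\Phi\big(\sqrt{2p}\,(y-h/p)\big).
\]
Fix $\varepsilon>0$. For large $p$ and $m\le1-\varepsilon$, it follows that either $f<-1$ or
\begin{equation}\label{branch}
f(m,a)\le S(m)-(h/p-\varepsilon)_+^2 .
\end{equation}
This gives (ii) by Markov's inequality.

Next take $m=0$ and $y=h/p+\varepsilon$. For $\alpha>0$, Jensen's inequality gives $\E[e^{xG};|G|\le\alpha]\ge\mathbb P(|G|\le\alpha)$. Hence $f\ge\ln2-y^2-o(1)$ as $p\to\infty$. Under the hypothesis of (i), and with $\varepsilon$ small, Theorem \ref{main} provides this many optima up to an $o(1)$ error in the exponent. The optima with $|m|>\eta$ have a strictly smaller exponent: use (\ref{branch}) for $m\le1-\varepsilon$, and $f\le S(1-\varepsilon)$ otherwise. This proves (i).

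For (iii), choose $\varepsilon\le\eta$ with $S(\eta)<(\sqrt{\ln2}-2\varepsilon)_+^2$. If $h\le(\sqrt{\ln2}-\varepsilon)p$, apply (i) with $\varepsilon$ in place of $\eta$. Otherwise (\ref{branch}) excludes every optimum with $|m|\ge\eta$ and $m\le1-\eta$.
\end{proof}

With high probability every state has $|a|/\sqrt{2p}\le1$. By (\ref{line}), the ratio $\epsilon/h$ for typical optima therefore jumps from near $0$ to near $-1$ at the transition. This is the quenched counterpart, for large $p$, of the discontinuity reported in \cite{OF}.

\section{Conclusion}

The annealed exponent of \cite{OF} is the value of $\cP$ at $Q=0$. In the two regimes considered here, the exponent of a typical sample is its value at the limit of the iteration $Q\mapsto\cT(Q)$. In a weak field the two differ for every $p\ge2$, though only at order $h^{2p}$. For large $p$ the difference is exponentially small in $p$ wherever $f\ge\eta$.

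We have not solved the problem for all parameters. The proofs do not cover the immediate vicinity of the ground state, intermediate fields at small $p$, or the exact exponent on the strongly magnetized branch. The constant $p_0$ is not explicit, so we do not decide whether the quenched discontinuity begins at $p=7$. The matrix $Q_*$ is identified with the overlaps of the smoothed model only, and not with those of exact optima.

The cavity equations of Step 3 do not themselves assume replica symmetry. Where that symmetry breaks, as is expected at low energies \cite{Bray,Marginal}, what remains is to find a principle that selects the correct solution for the non-convex function $\Xi$.

\begin{thebibliography}{99}
\small
\bibitem{Kauffman} S. A. Kauffman, \emph{The Origins of Order}, Oxford University Press, 1993.
\bibitem{Amitrano} C. Amitrano, L. Peliti and M. Saber, J. Mol. Evol. 29 (1989) 513.
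\bibitem{Tanaka} F. Tanaka and S. F. Edwards, J. Phys. F 10 (1980) 2769.
\bibitem{Bray} A. J. Bray and M. A. Moore, J. Phys. C 13 (1980) L469.
\bibitem{Dean} D. S. Dean, J. Phys. A 27 (1994) L889.
\bibitem{Gross} D. J. Gross and M. M\'ezard, Nucl. Phys. B 240 (1984) 431.
\bibitem{OF} V. M. de Oliveira and J. F. Fontanari, Landscape statistics of the $p$-spin Ising model, J. Phys. A 30 (1997) 8445.
\bibitem{Roberts} S. A. Roberts, J. Phys. C 14 (1981) 3015.
\bibitem{Marginal} Marginal all the way down to equilibrium: full replica symmetry breaking among excited metastable states in the landscape of the Sherrington--Kirkpatrick spin glass, arXiv:2612.23434.
\bibitem{ADLO} L. Addario-Berry, L. Devroye, G. Lugosi and R. I. Oliveira, J. Math. Phys. 60 (2019) 043301.
\bibitem{MW} B. McKenna and Q. Wu, A simple approach to the complexity of mean field Ising spin glasses, arXiv:2611.08374.
\bibitem{DGZ} Y. Dandi, D. Gamarnik and L. Zdeborov\'a, Maximally-stable local optima in random graphs and spin glasses, arXiv:2305.03591.
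\bibitem{MSS} D. Minzer, A. Sah and M. Sawhney, On perfectly friendly bisections of random graphs, Ann. Probab. 52 (2024).
\bibitem{Panchenko} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{CHI} H.-B. Chen, F.-H. Ho and V. Issa, Free energy of non-convex vector spin glasses, arXiv:2610.18744.
\bibitem{Talagrand} M. Talagrand, \emph{Mean Field Models for Spin Glasses}, Vols.\ I and II, Springer, 2011.
\bibitem{ASS} M. Aizenman, R. Sims and S. L. Starr, Phys. Rev. B 68 (2003) 214403.
\bibitem{Frieze} A. M. Frieze, Discrete Math. 81 (1990) 171.
\bibitem{HS} B. Huang and M. Sellke, Strong low degree hardness for stable local optima in spin glasses, arXiv:2501.06427.
\bibitem{Nelson} E. Nelson, J. Funct. Anal. 12 (1973) 211.
\end{thebibliography}
\end{document}
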